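# On Ruin Probabilities and Shortfall Penalties: A Short Proof of Asymptotic Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the probability of ruin is often replaced by a penalty on the expected deficit. Ermoliev, Ermolieva, MacDonald and Norkin justified this by showing that the two optimal values approach each other as the bound tends to zero and the penalty grows. Their setting is a compact decision set, continuous data, a decision that is almost surely safe, and no probability mass on the boundary of ruin. We prove their theorem, with its misprinted signs corrected, from one chain of inequalities and one compactness argument. The idea is to compare both problems with the problem in which ruin is forbidden almost surely. The original moment assumption is not needed, and the exponent linking the two parameters may be any positive number.

**Keywords:** Ruin probability, Chance constraints, Penalty functions, Almost sure constraints, Stochastic optimization.

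## 1 Introduction

An insurer exposed to catastrophes wants a profitable portfolio with a small probability of ruin. A constraint on this probability is hard to handle, since the feasible set may be nonconvex even when reserves are linear in the decisions. A charge proportional to the expected deficit is more convenient, and one would like to know that a large charge does the work of the constraint.

Ermoliev, Ermolieva, MacDonald and Norkin established this connection in Theorem 3.1 of [6]; see also [7]. Branda and Dupačová [5] and Branda [3] extended it to joint chance constraints and other penalties, and Branda [4] treated discrete distributions. The proof in [6] obtains three limits by three different means:

- The convergence theory of penalty methods shows that the penalty paid at an optimum vanishes.
- Chebyshev's inequality and the joint continuity of a parametric distribution function show that the ruin probability vanishes.
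- Hölder's inequality and a moment assumption control the error in the opposite direction.

To our knowledge, the later proofs that cover this theorem [3], [5] keep the same scheme.

Here all three limits come from one elementary fact: a positive lower semicontinuous function on a compact set is bounded away from zero. The three steps above are dropped. This is possible because errors are measured from the best value attainable with no ruin at all.

The ingredients are familiar. Compactness is used in this way for exterior penalties [1] and in Berge's maximum theorem [2], although neither result is invoked. Almost sure constraints appear as limits of chance constraints, for a control problem, in [8, Lemma 5.1]. Lemma 3.1 below is standard. The functions $\epsilon(N)$ and $\alpha(N)$, and the device of testing the chance constrained problem with a penalized optimum, come from [6]. Our contribution is the choice of the remaining error function $\beta$ and the resulting shorter proof.

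Section 2 states the two problems and the assertion to be proved. Section 3 gives the proof and applies it to risk reserves. Section 4 concludes.

## 2 Stochastic Optimization Problems

### 2.1 Chance Constraint and Penalty

Let $X\subset\mathbb R^n$ be compact and let $F:X\to\mathbb R$ be continuous. For each $x\in X$ let $g(x,\omega)$ be a real random variable on $(\Omega,\mathcal F,\mathbf P)$, whose positive values signify ruin. Put
$$
P(x)=\mathbf P\{g(x,\omega)>0\},\qquad G(x)=\mathbf E\max\{0,g(x,\omega)\}\in[0,\infty].
$$
The two problems are
$$
F^*_\epsilon=\max\{F(x):x\in X,\ P(x)\le\epsilon\},\qquad \epsilon\ge0, \tag{1}
$$
$$
\Phi^*_N=\max\{F(x)-NG(x):x\in X\},\qquad N>0. \tag{2}
$$
An infinite penalty forbids ruin, so we set $\Phi^*_\infty=F^*_0$ and read $0^{-\gamma}$ as $\infty$.

We make three assumptions.

(i) For each $x\in X$, the function $g(\cdot,\omega)$ is almost surely (a.s.) continuous at $x$.

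(ii) Some $x'\in X$ has $G(x')=0$.

(iii) For each $x\in X$, $\mathbf P\{g(x,\omega)=0\}=0$.

These follow from the assumptions of [6]. That paper also requires $|g(x,\omega)|\le C(\omega)$ with $\mathbf EC^{1+\lambda}<\infty$ for some $\lambda>0$, which we do not assume.

### 2.2 Asymptotic Equivalence

Theorem 3.1 of [6], with the signs corrected as in Remark 2.1, asserts that there are a number $\gamma>0$ and nonnegative functions satisfying
$$
\lim_{N\to\infty}\epsilon(N)=\lim_{N\to\infty}\alpha(N)=\lim_{\epsilon\to0}\beta(\epsilon)=0 \tag{3}
$$
such that, for all $N>0$,
$$
\Phi^*_N-\alpha(N)\le F^*_{\epsilon(N)}\le\Phi^*_{\epsilon(N)^{-\gamma}}+\beta(\epsilon(N)), \tag{4}
$$
$$
F^*_{N^{-1/\gamma}}-\beta(N^{-1/\gamma})\le\Phi^*_N\le F^*_{\epsilon(N)}+\alpha(N). \tag{5}
$$

**Remark 2.1** In [6] the penalized objective is printed as $F+NG$, and $\beta$ appears with the opposite sign. The argument given there yields (4) and (5) for problem (2), and both corrections are necessary. To see this, take $X=[0,1]$, $\omega$ uniform on $[0,1]$, $g=x-\omega$ and $F=x^2/2$. Then $P(x)=x$, $G(x)=x^2/2$, and $F^*_\epsilon=\epsilon^2/2$ for $\epsilon\le1$. The maximum of $F+NG$ tends to infinity, so the penalty must be subtracted. Once it is, $\Phi^*_N=0$ for $N\ge1$. Hence $F^*_\epsilon+\beta(\epsilon)\le\Phi^*_N$ is impossible when $\epsilon>0$ and $\beta(\epsilon)\ge0$.

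## 3 Ruin Probability and Almost Sure Solvency

All the probability theory we need is in the following lemma.

**Lemma 3.1** *Under (i) and (iii), $P$ is continuous, $G$ is lower semicontinuous, and $P$ and $G$ have the same zeros.*

**Proof.** Let $x_k\to x$. Almost surely $g(x_k,\omega)\to g(x,\omega)\ne0$, so the indicators of $\{g(x_k,\omega)>0\}$ converge a.s. to that of $\{g(x,\omega)>0\}$. Bounded convergence gives $P(x_k)\to P(x)$, and Fatou's lemma gives $G(x)\le\liminf G(x_k)$. Each of $P(x)$ and $G(x)$ vanishes exactly when $g(x,\omega)\le0$ a.s. ∎

With (ii), the lemma shows that (1) and (2) maximize upper semicontinuous functions on nonempty compact sets. The maxima are therefore attained, and they lie between $F(x')$ and $\max_XF$.

**Theorem 3.1** *Assume (i)–(iii). For each $N>0$ let $x_N$ be any solution of (2), and put*
$$
\epsilon(N)=P(x_N),\qquad \alpha(N)=NG(x_N),\qquad \beta(\epsilon)=F^*_\epsilon-F^*_0 .
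$$
*These functions are nonnegative and satisfy (3). The bounds (4) and (5) hold for every $\gamma>0$, and they remain true with $-\alpha(N)$ in place of $\alpha(N)$.*

**Proof of Theorem 3.1.** Nonnegativity is clear, and $\beta$ is nondecreasing. A point with $P(x)=0$ pays no penalty, so
$$
F^*_\epsilon-\beta(\epsilon)=F^*_0\le\Phi^*_M\qquad(\epsilon\ge0,\ 0<M\le\infty). \tag{6}
$$
Since $x_N$ is feasible in (1) at level $\epsilon(N)$,
$$
F^*_0+\alpha(N)\le\Phi^*_N+\alpha(N)=F(x_N)\le F^*_{\epsilon(N)}\le F_0^*+\beta(1). \tag{7}
$$
The bounds in (4) and (5) that involve $\beta$ are cases of (6). Those that involve $\alpha$ follow from (7), with either sign.

To prove (3), fix $\delta>0$ and consider the compact set
$$
K=\{x\in X:\ P(x)\ge\delta\ \text{ or }\ F(x)\ge F^*_0+\delta\}.
$$
By the definition of $F_0^*$, it contains no zero of $P$, and hence no zero of $G$. By lower semicontinuity there is $m>0$ such that $P\ge m$ and $G\ge m$ on $K$.

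If $\epsilon<m$, a solution of (1) lies outside $K$, so $\beta(\epsilon)<\delta$.

If $N>\beta(1)/m$, then (7) gives $G(x_N)\le\beta(1)/N<m$. Thus $x_N$ lies outside $K$, so $\epsilon(N)<\delta$ and $\alpha(N)\le F(x_N)-F^*_0<\delta$. ∎

The next two remarks are not needed for the theorem. They explain the roles of the moment condition and of (iii).

**Remark 3.1** The theorem in [6] states no rate, but its proof gives one for a different choice of $\beta$. Under the moment condition, that estimate can be added to Theorem 3.1 exactly as in [6]. Put $\theta=\lambda/(1+\lambda)$ and $c=(\mathbf EC^{1+\lambda})^{1/(1+\lambda)}$. Hölder's inequality gives $G\le cP^\theta$. Evaluating (2) at a solution $x_\epsilon$ of (1), with $\epsilon>0$, yields
$$
F^*_\epsilon-\Phi^*_{\epsilon^{-\gamma}}\le\epsilon^{-\gamma}G(x_\epsilon)\le c\,\epsilon^{\theta-\gamma}.
$$
For $0<\gamma<\theta$ one may therefore replace $\beta(\epsilon)$ in (4) and (5) by $\min\{\beta(\epsilon),c\,\epsilon^{\theta-\gamma}\}$.

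**Remark 3.2** The existence of functions satisfying (3)–(5) needs only (i) and (ii). Without (iii), $P$ is still lower semicontinuous, by Fatou's lemma and the lower semicontinuity of the indicator of $(0,\infty)$. So the maxima exist, and (6) and (7) hold. The argument above with $K=\{x\in X:F(x)\ge F^*_0+\delta\}$ gives $\beta(\epsilon)<\delta$ for small $\epsilon$, and
$$
F^*_0\le\Phi^*_N\le F(x_N)<F^*_0+\delta
$$
for large $N$. Hence (3)–(5) hold with the same $\beta$, with $\alpha(N)=\Phi^*_N-F^*_0$, any $\gamma>0$ and any nonnegative $\epsilon(N)\to0$.

What (iii) adds is that the penalized solutions themselves have small ruin probability. This can fail without it. For $X=[0,1]$, $F=x$ and the deterministic function $g=x^2$, we have $x_N=1/(2N)$ and $P(x_N)=1$ for all $N\ge1$.

We now turn to the insurance model of [6]. There $x$ is the vector of coverages, and each of finitely many insurers has reserves $R^t_i(x,\omega)$, $0\le t\le T-1$. Let $\varphi_i$ be the first time at which $R_i^t\le0$, or $T-1$ if there is none. The total deficit is
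$$
g(x,\omega)=\sum_i\max\{0,-R_i^{\varphi_i}(x,\omega)\}.
$$
This function is nonnegative, so it cannot satisfy both (ii) and (iii). The proof of Theorem 3.1, however, uses only (ii) and the conclusion of Lemma 3.1.

Suppose that the reserves are a.s. continuous in $x$ and that $\mathbf P\{R_i^t(x,\omega)=0\}=0$ for all $x,i,t$. For fixed $x$, almost surely all the reserves keep their signs in a neighborhood of $x$. In that neighborhood the times $\varphi_i$ and the indicator of $\{g>0\}$ are constant, and $g$ is continuous. Bounded convergence and Fatou's lemma then give the conclusion of Lemma 3.1 as before. Thus Theorem 3.1 applies to such reserves whenever $F$ is continuous and some coverage avoids ruin almost surely.

## 4 Concluding Remarks

The ruin probability and the expected deficit vanish at the same decisions. Under (i)–(iii), compactness turns this into the asymptotic equivalence of (1) and (2), with no quantitative comparison between the two risk functions. In particular, the deficit may be heavy-tailed, and its mean may be infinite at some decisions.

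The equivalence is independent of the differentiability results in Section 4 of [6]. Two of these are quoted from other work, and part (b) of the third, Theorem 4.2, needs further hypotheses. In the notation used there, take $T=3$, $x\in[-1,1]$ and $\omega$ uniform on $[0,1]$. Let $V^1=x-\omega^2$ and all other $V^t=1$, and let $\gamma_2=2$ and all other $\gamma_t=0$. The hypotheses of that theorem hold, but
$$
\mathbf E\Big[\min_{0\le t\le\tau}V^t+\gamma_\tau\Big]=x-\tfrac13+2\sqrt{\max\{0,x\}}.
$$
This function is not Lipschitz near $0$, so it is not generalized differentiable. It is continuous, which is all that Theorem 3.1 asks of an objective.
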